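# Sharp Convergence Rates for Probabilistic Time Integrators in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the strong order of the probabilistic integrators of Conrad, Girolami, Särkkä, Stuart and Zygalakis for nonlinear problems that are stable in an arbitrary norm. A method of order $q$, perturbed by Gaussian noise of size $h^{p+1/2}$, is known to have order $\min\{p,q\}$ in Hilbert spaces. The available result for Banach spaces gives only $\min\{p-\frac12,q\}$. We show that the order is $\min\{q,\ p,\ p+\theta+\frac12-\frac1r\}$, with a logarithmic correction at the threshold. Here $r\in[1,2]$ measures the smoothness of the norm and $\theta\in[0,1]$ the regularity of the noise. The exponent is optimal for every $r$ and $\theta$. The bound is uniform over the mesh, has Gaussian tails and has no explicit dependence on the dimension. For stiff ordinary differential equations it gives the exact, polynomial, dependence on the Lipschitz constant. For Hamilton–Jacobi equations it identifies Hölder exponent $\frac12$ as the noise regularity needed to retain the full order.

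## 1. Introduction and Motivation

A probabilistic integrator represents discretisation error by perturbing a classical method. In the construction of Conrad, Girolami, Särkkä, Stuart and Zygalakis [1], each step of a method of order $q$ is followed by an independent Gaussian perturbation of size $h^{p+1/2}$. Their main result [1, Theorem 2.2] is that, for a globally Lipschitz equation in Euclidean space, the root-mean-square error is $O(h^{\min\{p,q\}})$. This justifies the rule $p=q$. Adding up the sizes of the $T/h$ perturbations would give only $h^{p-1/2}$. The extra half order is a cancellation, and the proof obtains it by expanding an inner product.

Many equations, however, are stable in a norm that has no inner product. Compartmental models contract in $\ell^1$, and monotone schemes for Hamilton–Jacobi equations contract in the maximum norm. Changing to the Euclidean norm can introduce constants that grow exponentially with the stiffness, and for a partial differential equation it may not be possible at all.

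Our purpose is to find how much of the cancellation survives. The answer depends on the smoothness exponent $r$ of the norm and the regularity exponent $\theta$ of the noise. Every problem admits $r=1$ and $\theta=0$, and Hilbert spaces have $r=2$. We prove that the full order $\min\{p,q\}$ holds whenever
$$\theta>\gamma:=\frac1r-\frac12,$$
and that below this threshold the contribution of the noise loses exactly $\gamma-\theta$ orders in the worst case. No differentiability of the vector field is required.

The loss has statistical consequences. In our nonlinear examples it is a bias created by the centred noise, and it is much larger than the spread of the samples. The solver is then overconfident, which is the defect that randomisation was meant to remove.

### 1.1 Review of existing work

Lie, Stuart and Sullivan [2] strengthened the theorem of [1] in Euclidean space. They moved the maximum over time inside the expectation, required only the flow to be Lipschitz, allowed non-Gaussian noise and treated some locally Lipschitz fields. The closest work to ours is that of Lie, Stahn and Sullivan [3]. In our normalisation, they obtain order $\min\{p,q\}$ in Hilbert spaces and order $\min\{p-\frac12,q\}$ in Banach spaces [3, Theorem 2.8]. They point out that the known proofs of the better rate depend on the inner product [3, Remark 2.10]. For independent Gaussian noise, their two rates are the cases $r=2$ and $(r,\theta)=(1,0)$ of our theorem. Methods that randomise the step lengths or the stages [4, 5] are a separate line of work.

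Some other boundary cases follow from standard arguments. For $r=2$ there are the maximal inequalities of Pinelis [6] and of van Neerven and Veraar [7]. The case $\theta=0$ is in essence Pisier's martingale estimate [8]. For $\theta=1$ one can subtract the accumulated noise and apply Gronwall's inequality. The main content of our theorem is the remaining range $r<2$, $0<\theta<1$, together with the sharp dependence on stiffness.

For *linear* equations the accumulated noise is a stochastic convolution, and the exponent $\frac1r-\frac12$ is familiar from the Besov embedding of Kalton, van Neerven, Veraar and Weis [9]. Our transport example follows the spirit of their optimality arguments. Multiscale martingale cancellation in Banach spaces also underlies stochastic sewing [10]. For nonlinear equations there is no convolution formula, and the effect of a centred perturbation is not centred. We instead resample Haar coefficients of the noise, much as coordinates are resampled in the Efron–Stein inequality, and use convexity to bound the growth rate of the error in terms of its own square root. Bias caused by non-smooth contractions has also been found in stochastic approximation [11].

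Section 2 states and proves the convergence theorem and applies it to stiff equations. Section 3 establishes optimality. Section 4 treats Hamilton–Jacobi equations.

## 2. Probabilistic Time Integrators in Banach Spaces

Let $X$ be a separable real Banach space. Let $u:[0,T]\to X$ be a solution, in the classical or a generalised sense, of
$$\frac{du}{dt}=f(u),\qquad u(0)=u_0 .$$
Put $h=T/N$, $t_k=kh$ and $u_k=u(t_k)$. The letters $K$ and $c$ denote positive constants that are independent of $h$ and may vary between occurrences.

### 2.1 General formulation

Given a measurable one-step method $\Psi_h:X\to X$, the integrator of [1] is
$$U_0=u_0,\qquad U_k=\Psi_h(U_{k-1})+\xi_k(h),\qquad 1\le k\le N .$$
We make one assumption each on the noise, the norm and the deterministic method.

**Assumption 1.** For some $p>0$ we have $\xi_k(h)=\sigma\eta_k$, where $\sigma=h^{p+1/2}$ and $\eta_1,\eta_2,\dots$ are independent copies of a centred Gaussian vector $\eta$ in $X$.

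**Assumption 2.** There are $r\in[1,2]$ and $S\ge1$ such that
$$\|x+y\|^r+\|x-y\|^r\le2\|x\|^r+2S\|y\|^r\qquad\text{for all }x,y\in X.$$

**Assumption 3.** There are $L,K_0\ge0$ and $q>0$ such that, for each $h$, some map $\Theta=\Theta_h:X\to X$ satisfies
$$\operatorname{Lip}(\Theta)\le e^{Lh},\qquad \sup_x\|\Psi_h(x)-\Theta(x)\|\le K_0h^{q+1},\qquad \max_{k\le N}\|\Theta^k(u_0)-u_k\|\le K_0h^q .$$

**Remark 2.1.** Assumption 2 excludes no space, since every norm satisfies it with $r=S=1$. It holds with $r=2$, $S=1$ in Hilbert spaces, and with $r=\min\{s,2\}$ in $L^s$, $1\le s<\infty$; see [7, 8].

Assumption 3 covers two situations. Taking $\Theta$ to be the exact flow $\Phi_h$ gives the setting of [1], namely a Lipschitz flow and a uniform local error bound. Taking $\Theta=\Psi_h$ allows any method with Lipschitz constant $e^{Lh}$ and global order $q$, with no local error bound.

We next measure the regularity of the noise relative to the dynamics. Define
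$$[y]=\sup_{x\in X,\ s\ne0}\frac{\|\Theta(x+sy)-\Theta(x)-sy\|}{|s|\,h},\qquad \kappa(t,y)=\inf_{z\in X}\big\{\|y-z\|+t[z]\big\}.$$
For the Euler method, the seminorm $[y]$ is the Lipschitz constant of $f$ in the direction $y$. The function $\kappa$ is the associated Peetre $K$-functional. It is a seminorm in $y$ that is bounded by $\|y\|$, and hence continuous. Set
$$\nu=(\mathbb E\|\eta\|^r)^{1/r},\qquad \omega(t)=(\mathbb E\,\kappa(t,\eta)^r)^{1/r}\le\nu .$$
With $\gamma=\frac1r-\frac12$ and $\tau_j=2^jh$, define
$$G_J=\Big[(\tau_J^{-\gamma}\nu)^{r/2}+\sum_{j=1}^J\big(\tau_j^{-\gamma}\omega(\tau_j)\big)^{r/2}\Big]^{2/r},\qquad \Gamma_h=\min_{J\ge0:\ 2^J\le N}G_J .$$

### 2.2 Strong convergence result

**Theorem 2.2.** *Let Assumptions 1–3 hold, and put $M=e^{LT}$.*

*(i) For every $\lambda\ge0$, with probability at least $1-e^{-\lambda^2/2}$,*
$$\max_{k\le N}\|u_k-U_k\|\le K_0(1+MT)h^q+h^p\Big(M^2(192\,ST)^{1/r}\,\Gamma_h+2M\nu\sqrt T\,\lambda\Big).$$

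*(ii) Suppose that $\omega(t)\le K_1t^\theta$ for $h\le t\le T$, where $\theta\in[0,1]$ and $K_1$ are independent of $h$. Then there is $K$ such that, for all $m\ge1$,*
$$\Big(\mathbb E\max_{k\le N}\|u_k-U_k\|^m\Big)^{1/m}\le K\big(h^q+\rho(h)+\sqrt m\,h^p\big),$$
*where*
$$\rho(h)=\begin{cases}h^p,&\theta>\gamma\ \text{ or }\ r=2,\\ h^{p-(\gamma-\theta)},&\theta<\gamma,\\ h^p\log(2N),&\theta=\gamma,\ r=1,\\ h^p(\log 2N)^{2/r},&\theta=\gamma,\ 1<r<2.\end{cases}$$

The hypothesis in (ii) always holds with $\theta=0$. Apart from that hypothesis, the Lipschitz constant of $f$ plays no role in the contribution of the noise, and it may be infinite.

The estimate extends between mesh points under the hypotheses of [1]. There, for $0\le s\le h$, one sets $U(t_{k-1}+s)=\Psi_s(U_{k-1})+\xi_k(s)$ with $\mathbb E\|\xi_k(s)\|^2\le Kh^{2p+1}$. Adding and subtracting $\Phi_s(U_{k-1})$ bounds the error at time $t_{k-1}+s$ by
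$$K_0h^{q+1}+e^{Lh}\|u_{k-1}-U_{k-1}\|+\|\xi_k(s)\|.$$
Thus the case $X=\mathbb R^n$, $r=2$ contains both assertions of [1, Theorem 2.2].

The proof uses two deterministic lemmas and one probabilistic estimate. The first lemma says that a short perturbation with zero sum has little effect.

Fix $n\le N$. Let $\Theta_{(k)}$ be $\Theta$ for $k\le n$ and the identity for $k>n$. For a sequence $b=(b_k)_{k\ge1}$ in $X$, define
$$x_0(b)=u_0,\qquad x_k(b)=\Theta_{(k)}\big(x_{k-1}(b)\big)+b_k. \tag{2.1}$$

**Lemma 2.3.** *Let $(c_i)$ be a real sequence supported on $m$ consecutive indices in $\{1,\dots,k\}$. Let $A=\sum_i|c_i|$, $y\in X$ and $b_i'=b_i+c_iy$. Then $\|x_k(b')-x_k(b)\|\le MA\|y\|$. If $\sum_ic_i=0$, then*
$$\|x_k(b')-x_k(b)\|\le MA\,\kappa(mh,y).$$

*Proof.* Fix $z\in X$. Put $s_i=c_1+\dots+c_i$ and $d_i=x_i(b')-x_i(b)-s_iz$. With $x=x_{i-1}(b)$,
$$\begin{aligned}d_i={}&\big\{\Theta_{(i)}(x+s_{i-1}z+d_{i-1})-\Theta_{(i)}(x+s_{i-1}z)\big\}\\&+\big\{\Theta_{(i)}(x+s_{i-1}z)-\Theta_{(i)}(x)-s_{i-1}z\big\}+c_i(y-z).\end{aligned}$$
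Hence
$$\|d_i\|\le\operatorname{Lip}(\Theta_{(i)})\|d_{i-1}\|+h|s_{i-1}|[z]+|c_i|\,\|y-z\|.$$
Every product of consecutive Lipschitz constants is at most $M$, so
$$\|d_k\|\le M\Big(h[z]\sum_{i<k}|s_i|+A\|y-z\|\Big).$$
The choice $z=0$ gives the first claim. If $\sum_i c_i=0$, then $s_k=0$ and $\sum_i|s_i|\le mA$. Taking the infimum over $z$ gives the second claim. ∎

Write $V(x)=\|x\|^r$. Since $V$ is convex, its directional derivative
$$V'(x;y)=\inf_{t>0}\frac{V(x+ty)-V(x)}t$$
is Borel measurable, is sublinear in $y$, and satisfies
$$V(x)-V(x-y)\le V'(x;y)\le V(x+y)-V(x). \tag{2.2}$$

**Lemma 2.4.** *For all $x,x',z\in X$ and $\mu>0$,*
$$\mu V'(x;z)\le V(x'+\mu z)-V(x')+2S\|x-x'\|^r .$$

*Proof.* The point $x+\frac\mu2z$ is the midpoint of $x'+\mu z$ and $2x-x'$. By (2.2) and convexity,
$$\mu V'(x;z)\le2V(x+\tfrac\mu2z)-2V(x)\le V(x'+\mu z)+V(2x-x')-2V(x).$$
Assumption 2 with $y=x-x'$ gives $V(2x-x')-2V(x)\le-V(x')+2S\|x-x'\|^r$. ∎

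Now let $\widetilde U_0=u_0$ and $\widetilde U_k=\Theta(\widetilde U_{k-1})+\sigma\eta_k$, and set
$$e_k=\widetilde U_k-\Theta^k(u_0),\qquad D_k=V(e_k)-V(e_k-\sigma\eta_k).$$
Thus $D_k$ is the change in $V$ caused by the $k$th perturbation. All moments below are finite, by Lemma 2.3 and Fernique's theorem.

**Proposition 2.5.** *If $J\ge0$ and $2^J\le n\le N$, then*
$$0\le\mathbb ED_n\le32\,SM^rh^{pr+1}G_J^r .$$

*Proof.* We switch off the dynamics after step $n$ but keep the noise. In the notation (2.1), let
$$\hat e_k=x_k\big((\sigma\eta_i)_i\big)-x_k(0),\qquad a_k=\hat e_k-\sigma\eta_k,\qquad I_k=\mathbb EV(\hat e_k)-\mathbb EV(a_k).$$
Then $I_n=\mathbb ED_n$, and $a_k=\hat e_{k-1}$ for $k>n$. The vector $\eta_k$ is symmetric and independent of $a_k$. Convexity and Assumption 2 therefore give $0\le I_k\le S\sigma^r\nu^r$. In particular
$$I_*:=\sup_{k\ge n}I_k<\infty .$$
We will bound $I_*$ by a multiple of $\sqrt{I_*}$. Fix $k\ge n$.

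*Step 1: adding independent noise.* We claim that, if $\eta$ is independent of $\hat e_k$, then
$$\mathbb EV(\hat e_k+\mu\eta)-\mathbb EV(\hat e_k)\le2\mu^2\sigma^{-2}I_*\qquad\text{for all }\mu>0. \tag{2.3}$$
The function $w(s)=\mathbb EV(a_k+s\sigma\eta_k)$ is even and convex, so it is nondecreasing for $s\ge0$. Put $\beta=\mu^2/\sigma^2$. Since the noise is Gaussian, the left side of (2.3) equals $w(\sqrt{1+\beta})-w(1)$. For each integer $m\ge1$,
$$w(\sqrt{1+m})-w(1)=\mathbb EV(\hat e_{k+m})-\mathbb EV(\hat e_k)=\sum_{i=1}^mI_{k+i}\le mI_* .$$
If $\beta\ge1$, take $m=\lceil\beta\rceil\le2\beta$. If $\beta<1$, convexity gives
$$w(\sqrt{1+\beta})-w(1)\le\frac{\sqrt{1+\beta}-1}{\sqrt2-1}\big(w(\sqrt2)-w(1)\big)\le2\beta I_* .$$
This proves (2.3).

*Step 2: Haar expansion.* For $0\le j\le J$ let $W_j=\eta_k+\eta_{k-1}+\dots+\eta_{k-2^j+1}$. Put
$$Z_0=2^{-J/2}W_J,\qquad Z_j=2^{-j/2}(2W_{j-1}-W_j),\quad1\le j\le J.$$
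Write $m_0=2^J$ and $m_j=2^j$ for $j\ge1$. Each $Z_j$ has the form $\sum_ic_i\eta_i$, where $c_i=\pm m_j^{-1/2}$ on the last $m_j$ indices up to $k$ and $c_i=0$ elsewhere. Thus $Z_j$ has the law of $\eta$. When $j\ge1$, the coefficients sum to zero.

Telescoping gives $\eta_k=\sum_{j=0}^Jm_j^{-1/2}Z_j$. By (2.2) and sublinearity,
$$I_k\le\sigma\,\mathbb EV'(\hat e_k;\eta_k)\le\sigma\sum_{j=0}^Jm_j^{-1/2}\,\mathbb EV'(\hat e_k;Z_j). \tag{2.4}$$

*Step 3: resampling one coefficient.* Fix $j$. Let $Z'$ be a copy of $\eta$ independent of all the $\eta_i$, and put
$$\eta_i'=\eta_i+c_i(Z'-Z_j).$$
The family $(\eta_i-c_iZ_j)_{i\le k}$ and the vector $Z_j$ are jointly Gaussian and uncorrelated, and hence independent. It follows that $(\eta_i')_{i\le k}$ has the same law as $(\eta_i)_{i\le k}$ and is independent of $Z_j$.

Let $e'$ be the value of $\hat e_k$ computed from the $\eta_i'$. It has the law of $\hat e_k$ and is independent of $Z_j$. The difference $Z'-Z_j$ has the law of $\sqrt2\,\eta$. Lemma 2.3 therefore gives $\mathbb E\|\hat e_k-e'\|^r\le\delta_j^r$, where
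$$\delta_0=M\sigma\sqrt{2m_0}\;\nu,\qquad\delta_j=M\sigma\sqrt{2m_j}\;\omega(\tau_j)\quad(j\ge1).$$
Apply Lemma 2.4 with $x=\hat e_k$, $x'=e'$ and $z=Z_j$. Taking expectations and using (2.3), we find
$$\mu\,\mathbb EV'(\hat e_k;Z_j)\le2\mu^2\sigma^{-2}I_*+2S\delta_j^r .$$
Dividing by $\mu$ and taking the infimum over $\mu>0$ yields
$$\sigma\,\mathbb EV'(\hat e_k;Z_j)\le4\sqrt{SI_*}\;\delta_j^{r/2}. \tag{2.5}$$

*Step 4: closing the estimate.* Insert (2.5) into (2.4) and take the supremum over $k\ge n$. Since $\sigma m_j^{1/2-1/r}=h^{p+1/r}(m_jh)^{-\gamma}$, we obtain
$$I_*\le4\sqrt{SI_*}\sum_{j=0}^J\big(m_j^{-1/r}\delta_j\big)^{r/2}=4\sqrt{SI_*}\,\big(\sqrt2\,Mh^{p+1/r}G_J\big)^{r/2}.$$
As $I_*$ is finite and $2^{r/2}\le2$, the proposition follows. ∎

*Proof of Theorem 2.2.* Assumption 3 gives
$$\|U_k-\widetilde U_k\|\le e^{Lh}\|U_{k-1}-\widetilde U_{k-1}\|+K_0h^{q+1}.$$
Hence, with $F=\max_{k\le N}\|e_k\|$,
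$$\max_{k\le N}\|u_k-U_k\|\le K_0(1+MT)h^q+F. \tag{2.6}$$
We first bound a median of $F$, and then its tail.

Let $J_*$ attain the minimum in $\Gamma_h$. For $1\le n\le N$, apply Proposition 2.5 with $J=\min\{J_*,\lfloor\log_2n\rfloor\}$. We have $G_J\le2^{(J_*-J)\gamma}\Gamma_h$, $2^{J_*-J}\le2N/n$ and $\gamma r\le\frac12$. Therefore
$$\sum_{n=1}^N\mathbb ED_n\le32\,SM^rh^{pr+1}\Gamma_h^r\sum_{n=1}^N\Big(\frac{2N}n\Big)^{1/2}\le96\,SM^rTh^{pr}\Gamma_h^r. \tag{2.7}$$
Since $\|e_k-\sigma\eta_k\|\le e^{Lh}\|e_{k-1}\|$, induction gives
$$e^{-rLt_k}V(e_k)\le Y_k:=\sum_{n=1}^ke^{-rLt_n}D_n .$$
Thus $Y$ is nonnegative, and by the conditional Jensen inequality it is a submartingale. Doob's inequality and (2.7) show that
$$\mathbb P(F\le R)\ge\tfrac12\qquad\text{for }R=M^2(192\,ST)^{1/r}h^p\Gamma_h. \tag{2.8}$$

We now use Borell's inequality [12] in the following form. Suppose that a measurable function $F$ of a centred Gaussian vector changes by at most $\ell|y|_H$ under each shift $y$ in the Cameron–Martin space $H$. If $\mathbb P(F\le R)\ge\frac12$, then $\mathbb P(F>R+\ell\lambda)\le e^{-\lambda^2/2}$.

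For the Cameron–Martin space of $\eta$ we have
$$\|y\|\le|y|_H\sup_{\|x^*\|\le1}\big(\mathbb E\,x^*(\eta)^2\big)^{1/2}\le\sqrt{\pi/2}\;\nu\,|y|_H .$$
By Lemma 2.3, shifting each $\eta_i$ by $y_i$ changes $F$ by at most
$$M\sigma\sum_{i\le N}\|y_i\|\le2M\nu\sqrt T\,h^p\Big(\sum_{i\le N}|y_i|_H^2\Big)^{1/2}. \tag{2.9}$$
Together with (2.6) and (2.8), this proves (i).

For (ii), integration of the tail bound produces the term $\sqrt m\,h^p$. It remains to show that a median of $F$ is $O(\rho(h))$. If $r=2$, then $\Gamma_h\le G_0=\nu$. Otherwise take the largest admissible $J$, so that $T/2<\tau_J\le T$ and
$$\Gamma_h^{r/2}\le K\Big(1+\sum_{j=1}^J\tau_j^{(\theta-\gamma)r/2}\Big).$$
The sum is bounded if $\theta>\gamma$, is $O(h^{(\theta-\gamma)r/2})$ if $\theta<\gamma$, and is at most $\log_2N$ if $\theta=\gamma$. This settles every case except $r=1$, $\theta=\frac12$, where we must remove one logarithm.

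In that case consider the dyadic blocks $B=\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\{1,\dots,N\}$. Let $\bar Z_B=|B|^{-1/2}\sum_{i\in B}\eta_i$. For $|B|\ge2$, let $Z_B$ be the same sum with the signs reversed on the first half of $B$. Each of these vectors has the law of $\eta$.

The set $\{1,\dots,k\}$ is a disjoint union of dyadic blocks of distinct lengths. Expand the noise in the Haar basis of each of these blocks, and delete the terms one at a time using Lemma 2.3. The resulting bound does not depend on $k$:
$$F\le M\sigma\Big(\sum_{|B|\ge2}|B|^{1/2}\kappa(|B|h,Z_B)+\sum_{1\le2^j\le N}2^{j/2}\max_{|B|=2^j}\|\bar Z_B\|\Big).$$
There are at most $2^{-j}N$ blocks of length $2^j$, so the last maximum has mean at most $(2^{-j}N\,\mathbb E\|\eta\|^4)^{1/4}$. Consequently
$$\mathbb EF\le Mh^p\Big(T\sum_{2\le2^j\le N}\tau_j^{-1/2}\omega(\tau_j)+7\sqrt T\,(\mathbb E\|\eta\|^4)^{1/4}\Big)\le Kh^p\log(2N).$$
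Markov's inequality gives the required bound on the median. ∎

**Remark 2.6.** When $\Psi_h=\Theta$, the bound (2.9) also applies to any real $1$-Lipschitz functional of $U_N$. Its standard deviation is therefore at most an absolute multiple of $M\nu\sqrt T\,h^p$, whatever the values of $r$ and $\theta$.

### 2.3 Examples: stiff ordinary differential equations

**Corollary 2.7.** *Let Assumptions 1–3 hold, and suppose that $x\mapsto\Theta(x)-x$ has Lipschitz constant at most $\Lambda h$. Then, for an absolute constant $C$,*
$$\mathbb E\max_{k\le N}\|u_k-U_k\|\le K_0(1+MT)h^q+CM^2S^{1/r}\nu\sqrt T\,h^p\min\{N,\,1+\Lambda T\}^{\gamma}.$$

*Proof.* We have $[y]\le\Lambda\|y\|$, so $\omega(t)\le\Lambda t\nu$. Let $\tau=\min\{T,1/\Lambda\}$. If $\tau<h$, use $\Gamma_h\le G_0=h^{-\gamma}\nu$. Otherwise choose $J$ with $\tau/2<\tau_J\le\tau$. For $j\le J$,
$$\tau_j^{-\gamma}\omega(\tau_j)\le\Lambda\tau_j^{1-\gamma}\nu\le2^{-(J-j)/2}\tau_J^{-\gamma}\nu,$$
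and so $G_J\le C\tau^{-\gamma}\nu$. In both cases $T^{1/r}\Gamma_h\le C\nu\sqrt T\min\{N,1+\Lambda T\}^\gamma$. Now integrate Theorem 2.2(i). ∎

**Example 2.8.** Give $\mathbb R^n$ the maximum norm. Suppose that $f\in C^1$ satisfies, at every point and for every $i$,
$$\partial_if_i+\sum_{j\ne i}|\partial_jf_i|\le0,\qquad\sum_j|\partial_jf_i|\le\Lambda .$$
If $\Lambda h\le1$, the Jacobian of the Euler step has norm at most one. Corollary 2.7 applies with $\Theta=\Psi_h$ and $M=S=r=1$. In any dimension, randomisation therefore adds at most
$$C\nu\sqrt T\,h^p\sqrt{1+\Lambda T}$$
to the mean of the maximal error. The Euclidean one-sided Lipschitz constant of such a field can be of order $\Lambda$, in which case the estimates of [1, 2] carry a factor exponential in $\Lambda T$. The Banach space estimate of [3] has $\sqrt{T/h}$ in place of $\sqrt{1+\Lambda T}$.

## 3. Optimality of the Rates

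The term $h^p$ is already needed when $f=0$, and the term $h^q$ when $\eta=0$. We now show that the remaining features of the bounds are needed too. In each example $u\equiv0$ and the deterministic method is exact, so the whole error is caused by the noise. The letter $g$, with or without an index, denotes a standard normal variable.

### 3.1 Regularity of the noise

**Theorem 3.1.** *Let $1\le r<2$ and $0<\theta\le\gamma$. In $X=L^r(\mathbb R)$ there are an equation, a method and a noise vector satisfying the hypotheses of Theorem 2.2(ii), with $L=K_0=0$ and with the equation and noise independent of $h$, such that for all small $h$*
$$\big(\mathbb E\|u_N-U_N\|^r\big)^{1/r}\ge\begin{cases}c\,h^{p-(\gamma-\theta)},&\theta<\gamma,\\ c\,h^p(\log N)^{1/r},&\theta=\gamma.\end{cases}$$

Letting $\theta$ decrease to zero shows that the exponent cannot be improved at $\theta=0$ either. Hence the power of $h$ in Theorem 2.2 is optimal for all $(r,\theta)$. For $r=1$ the logarithmic factor is also optimal.

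*Proof.* Take $T=1$ and $\partial_tu+\partial_xu=0$ with $u_0=0$. Let $\Psi_h=\Theta$ be translation by $h$, which is the upwind scheme with Courant number one. Set $\psi(x)=(1-|2x-1|)_+$ and
$$\varphi_j(x)=2^{j(1/r-\theta)}\psi\big(2^j(x-j)\big),\qquad\varphi=\sum_{j\ge1}\varphi_j,\qquad\eta=g\varphi .$$
Then $\|\varphi_j\|\le2^{-j\theta}$ and $[\varphi_j]\le\|\varphi_j'\|=2\cdot2^{j(1-\theta)}$. Hence
$$\omega(t)\le\sum_{j\ge1}\min\{2^{-j\theta},\,2t\,2^{j(1-\theta)}\}\le Kt^\theta .$$

The numerical solution is $U_N(x)=\sigma\sum_{i=0}^{N-1}g_{N-i}\,\varphi(x-ih)$. Suppose that $2\le2^j\le N/4$ and $x\in[j+\frac12,j+1]$. At least $2^{-j-2}/h$ of the points $x-ih$ lie in the middle half of the support of $\varphi_j$, where $\varphi\ge\frac12\,2^{j(1/r-\theta)}$. Thus $U_N(x)$ is a centred normal variable with variance at least $\frac1{16}h^{2p}2^{2j(\gamma-\theta)}$. Integrating over these disjoint intervals gives
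$$\mathbb E\|U_N\|^r\ge c\,h^{pr}\sum_{2\le2^j\le N/4}2^{jr(\gamma-\theta)},$$
which implies both bounds. ∎

### 3.2 Stiffness

Corollary 2.7 is attained, up to an absolute constant, in dimension two.

**Theorem 3.2.** *Give $\mathbb R^2$ the $\ell^r$ norm, $1\le r\le2$. Let $v=(1,0)$, $f(x)=\Lambda(\|x\|v-x)$, $u_0=0$ and $\eta=(0,g)$. If $4/T\le\Lambda\le1/h$, then $f$ is $2\Lambda$-Lipschitz, the Euler step is nonexpansive, and the first coordinate of $U_N$ has mean at least*
$$\tfrac1{24}\sqrt T\,h^p(\Lambda T)^\gamma .$$

By Remark 2.6, the standard deviation of this coordinate is only $O(\sqrt T\,h^p)$, uniformly in $\Lambda$.

*Proof.* With $\alpha=\Lambda h\le1$, the Euler step is $x\mapsto(1-\alpha)x+\alpha\|x\|v$. This is a convex combination of nonexpansive maps. Writing $U_k=(a_k,b_k)$, we have
$$a_{k+1}=a_k+\alpha Q(a_k,|b_k|),\qquad b_{k+1}=(1-\alpha)b_k+\sigma g_{k+1},$$
where $Q(a,b)=(a^r+b^r)^{1/r}-a$. On $[0,\infty)^2$ the function $Q$ is nonnegative and convex. It is nonincreasing in $a$ and nondecreasing in $b$.

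For $k\ge N/2$, the variance of $b_k$ is at least $\sigma^2(1-e^{-\Lambda T})/(2\alpha)$. Hence $\mathbb E|b_k|\ge\bar b:=h^p/(2\sqrt\Lambda)$. Let $\bar a=\mathbb Ea_N$, which is at least $\mathbb Ea_k$ for every $k\le N$. There are at least $N/4$ indices with $N/2\le k<N$, so Jensen's inequality gives
$$\bar a\ge\tfrac14\Lambda T\,Q(\bar a,\bar b).$$
With $\varepsilon=4/(\Lambda T)\le1$, this becomes $\bar b^r\le((1+\varepsilon)^r-1)\bar a^r\le3\varepsilon\bar a^r$. Therefore $\bar a\ge\bar b\,(\Lambda T/12)^{1/r}$, which gives the claim. ∎

### 3.3 Smoothness of the norm

The condition on the norm is necessary in each individual space.

**Theorem 3.3.** *For a separable Banach space $X$ and $r\in[1,2]$, the following are equivalent.*

*(a) Assumption 2 holds with exponent $r$ and some $S$.*

*(b) There is $C$ such that $\mathbb E\|U_N\|\le C\sigma N^{1/r}$ for all $N$, whenever $\Psi_h$ is nonexpansive, $\Psi_h(0)=U_0=0$, and $\eta=gy$ with $\|y\|=1$.*

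In particular, the rate $h^p$ of [1] holds uniformly over nonexpansive methods if and only if the norm satisfies Assumption 2 with $r=2$.

*Proof.* If (a) holds, then (b) follows from Theorem 2.2(i) and $\Gamma_h\le h^{-\gamma}\nu$.

Assume (b), and fix unit vectors $v,y$. Take $\Psi_h(x)=\|x\|v$. By homogeneity we may set $\sigma=1$. The function $\delta(R)=\mathbb E\|Rv+gy\|-R$ is nonnegative, convex and nonincreasing on $[0,\infty)$. By Jensen's inequality,
$$\mathbb E\|U_{k+1}\|-\mathbb E\|U_k\|=\mathbb E\,\delta(\|U_k\|)\ge\delta(\mathbb E\|U_k\|)\ge0 .$$
With $R=CN^{1/r}$, summation gives $R\ge N\delta(R)$.

Let $\chi(t)=\frac12(\|v+ty\|+\|v-ty\|)-1$, which is even and convex. Then
$$\delta(R)=R\,\mathbb E\chi(|g|/R)\ge R\,\chi(\mathbb E|g|/R).$$
Thus $\chi(C^{-1}N^{-1/r}\mathbb E|g|)\le1/N$ for every $N\ge1$. For $t\ge0$ the function $\chi$ is nondecreasing and at most $t$. It follows that $\chi(t)\le C't^r$ for all $t\ge0$, with $C'$ independent of $v$ and $y$.

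Let $0\le t\le1$. Write $\|v\pm ty\|=s\pm d$, so that $s=1+\chi(t)\in[1,2]$ and $|d|\le t$. The scalar inequality $|s+d|^r+|s-d|^r\le2s^r+2|d|^r$ gives
$$\|v+ty\|^r+\|v-ty\|^r\le2+(6C'+2)t^r .$$
For $t>1$ the left side is at most $8t^r$. By homogeneity, (a) holds. ∎

## 4. Probabilistic Solvers for Hamilton–Jacobi Equations

We now take $X$ to be the space of continuous periodic functions on $\mathbb R^d$, with the maximum norm. Thus $r=1$ and $\gamma=\frac12$. We consider the viscosity solution of
$$\partial_tu+\mathcal H(\nabla u)=0,$$
where $\mathcal H$ and $u_0$ are globally Lipschitz.

### 4.1 Strong convergence result

**Assumption 4.** The deterministic scheme has global error $O(h^q)$ and commutes with the addition of constants. There is $c_0$, independent of $h$, such that $\Psi_h(v)(x)\le\Psi_h(w)(x)$ whenever $v\le w$ on the closed ball of radius $c_0h$ about $x$.

An example is the Lax–Friedrichs scheme with spatial step $c_0h$, $c_0\ge d\operatorname{Lip}(\mathcal H)$, applied on every translate of the grid. Crandall and Lions [13] proved that consistent monotone difference schemes of this kind have error $O(h^{1/2})$ for bounded Lipschitz initial data. So this example has $q=\frac12$.

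**Theorem 4.1.** *Let Assumptions 1 and 4 hold. Suppose that the $\theta$-Hölder seminorm of $\eta$ has finite mean, where $0<\theta\le1$. Then*
$$\mathbb E\max_{k\le N}\|u_k-U_k\|\le Kh^q+K\begin{cases}h^p,&\theta>\frac12,\\ h^p\log(2N),&\theta=\frac12,\\ h^{p+\theta-1/2},&\theta<\frac12.\end{cases}$$

For the choice $p=q=\frac12$, the earlier Banach space rate $\min\{p-\frac12,q\}$ is zero. Theorem 4.1 gives convergence for every $\theta>0$, and the full order for $\theta>\frac12$.

*Proof.* From $v\le w+\|v-w\|$ and the same inequality with $v$ and $w$ exchanged, we see that $\Psi_h$ is nonexpansive. This is the observation of Crandall and Tartar [14]. Hence Assumption 3 holds with $\Theta=\Psi_h$ and $L=0$.

Let $z$ be Lipschitz. On the ball of radius $c_0h$ about $x$, the function $v+z$ lies between $v+z(x)\pm c_0h\operatorname{Lip}(z)$. Assumption 4 then gives $[z]\le c_0\operatorname{Lip}(z)$.

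If $z$ is a mollification of $y$ at scale $t$, then $\|y-z\|\le Kt^\theta|y|_{C^\theta}$ and $\operatorname{Lip}(z)\le Kt^{\theta-1}|y|_{C^\theta}$. Thus $\omega(t)\le Kt^\theta$, and Theorem 2.2(ii) applies. ∎

### 4.2 An eikonal solver in one dimension

The threshold $\frac12$ cannot be lowered. Consider $\partial_tu=|\partial_xu|$ with $u_0=0$, and the scheme
$$\Psi_h(v)(x)=\max\{v(x-h),\,v(x),\,v(x+h)\}.$$
It satisfies Assumption 4 and reproduces $u\equiv0$ exactly. For $0<\theta<\frac12$, take the stationary field
$$\eta(x)=\sum_{j\ge0}2^{-j\theta}\big(g_j\cos2^jx+g_j'\sin2^jx\big)$$
with independent coefficients. Its $\theta'$-Hölder seminorm has finite mean for every $\theta'<\theta$. For $h\le1$, the term with $1\le2^jh<2$ shows that $\eta(x+h)-\eta(x)$ has variance at least $ch^{2\theta}$.

Each $U_k$ is stationary in $x$. Hence, for $k\ge1$,
$$\mathbb EU_{k+1}(x)\ge\mathbb E\max\{U_k(x),U_k(x+h)\}=\mathbb EU_k(x)+\tfrac12\mathbb E|U_k(x+h)-U_k(x)|.$$
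The last difference is the sum of the symmetric variable $\sigma(\eta_k(x+h)-\eta_k(x))$ and an independent variable. Its mean absolute value is therefore at least $c\sigma h^\theta$. Since $\mathbb EU_1(x)=0$, summation gives, for $N\ge2$,
$$\mathbb EU_N(x)-u(T,x)\ge c\,h^{p+\theta-1/2}\qquad\text{for every }x .$$
Thus the exponent in Theorem 4.1 is optimal. By Remark 2.6, the standard deviation of $U_N(x)$ is only $O(h^p)$. The true solution lies at least $ch^{\theta-1/2}$ standard deviations below the mean, so refining the mesh makes this solver more overconfident.

## 5. Conclusions

We have extended the strong convergence theorem of [1] to nonlinear problems in every separable Banach space, with the optimal power of $h$ and the optimal dependence on stiffness. The rule $p=q$ preserves the deterministic order when the regularity of the noise exceeds $\frac1r-\frac12$. For rougher noise, the smallest exponent that always preserves it is $p=q+\frac1r-\frac12-\theta$.

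One point is left open. At the threshold with $1<r<2$, we have only located the power of the logarithm between $1/r$ and $2/r$. Our argument also uses independent Gaussian perturbations, as in [1], and does not cover the more general noise laws of [2, 3].
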